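\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rimp}{R_{\mathrm{imp}}}
\newcommand{\Rpat}{R_{\mathrm{pat}}}
\newcommand{\Rfull}{R_{\mathrm{full}}}
\newcommand{\Rdraw}{R_{\mathrm{draw}}}
\newcommand{\limp}{\ell_{\mathrm{imp}}}
\newcommand{\lpat}{\ell_{\mathrm{pat}}}

\title{The Price of Simple Imputation Rules for Prediction:\\ An Equivalent Missing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theory tells us when imputation costs nothing to an unrestricted learner. This paper quantifies what it costs otherwise, for squared loss, dependent features, and any number of incomplete features. Suppose that entries are missing independently and completely at random, and that the downstream model is a vector space of functions closed under substitution of the imputed constants. We prove that the best single model after constant imputation is at least as accurate as the best $2^d$ pattern-specific models would be if each feature's odds of being missing were multiplied by the \emph{leverage} of its imputed value. For mean imputation and linear models, this multiplier is the variance inflation factor. For mode imputation and an unrestricted model, the resulting rate is the largest posterior probability that a modal entry was imputed. With one incomplete feature and a finite-dimensional model, a finite multiplier cannot be improved. Under a similar closure condition, the theorem covers rules that complete a record from left to right, and self-masking with deterministic rules. We also obtain a sharp threshold for linear prediction with independent, completely random missingness: mean imputation is at least as accurate as ideal stochastic regression imputation, for all targets and all missing rates, if and only if no variance inflation factor exceeds $2$.
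\end{abstract}

\section{Introduction}

Most learning algorithms require complete records, and many datasets do not provide them. When the goal is inference, the classical remedy is to assume that the data are missing at random \citep{rubin1976} and to draw plausible replacements, for instance by chained equations \citep{buuren2011}. Filling a column with its mean or its mode is discouraged.

Prediction is more forgiving. A universally consistent learner reaches the Bayes risk after mean imputation of continuous features \citep{josse2024}, and indeed after almost every imputation \citep{lemorvan2021}. For one incomplete feature, \citet{bertsimas2024} identify the quantity responsible: the posterior probability $\alpha(\bm x)$ that an entry equal to the imputed value was in fact missing. If $\alpha=1$, the learner can undo the imputation and nothing is lost. If $\alpha<1$, as with the mode, the pipeline is generally inconsistent.

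This criterion does not measure the loss, and it does not apply to restricted models. \citet{bertsimas2024} name parametric models, and the interaction between the imputation rule and the downstream model, as open directions. Their experiments raise two further questions. Mode imputation is inconsistent, yet it shows no significant harm on real outcomes. And \texttt{mice} beats the mean on synthetic data only below a break-even fraction of missing entries, with no clear effect of the sample size, while it tends to lose on real design matrices. \citet{lemorvan2025} also report small returns to better imputation.

We address these questions by expressing the cost of a rule as an increase in the missing rate. Our benchmark fits a separate model for each missingness pattern \citep{mercaldo2020,lemorvan2020,ayme2022}. We show that one model fitted on imputed data does at least as well as this benchmark does at an explicit larger rate. Each feature's rate is found by a one-feature calculation, and no further factor arises from the dimension. We proceed as follows.
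\begin{itemize}
\item Section~\ref{sec:generic} proves the comparison, for squared loss, when entries go missing and are imputed from left to right and the model satisfies a closure condition. For constant imputation of entries missing independently and completely at random (MCAR), the odds of missingness are multiplied by the leverage of the imputed value.
\item Section~\ref{sec:simple} evaluates the rules in common use.
\begin{itemize}
\item For categorical variables, the posterior probability $\alpha$ of \citet{bertsimas2024}, at its largest, is itself a valid equivalent missing rate.
\item For mean imputation under MCAR, the multiplier is the variance inflation factor in a linear model. For correlated Gaussian features it grows exponentially with the degree of a polynomial model.
\item For linear models under MCAR, an idealized \texttt{mice} never improves on the mean if every variance inflation factor is at most $2$. Otherwise it does so for some targets at low missing rates, and for none at sufficiently high rates.
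\end{itemize}
\item Section~\ref{sec:discussion} gives a finite-sample consequence and examines the assumptions.
\end{itemize}

\paragraph{Notation.} Vectors are set in bold and $[d]=\{1,\dots,d\}$. We write $\bm x_{<j}$, $\bm x_{>j}$ and $\bm x_{-j}$ for the coordinates before, after and other than $j$. For functions of the complete features $\bm X$, we let $\langle g,h\rangle=\E[g(\bm X)h(\bm X)]$ and $\|h\|^2=\langle h,h\rangle$.

\section{An Equivalent Missing Rate for Generic Imputation Rules}\label{sec:generic}

\subsection{Setting}

Let $\bm X=(X_1,\dots,X_d)$ be the features and $Y$ a target with $\E Y^2<\infty$. Their joint law is arbitrary. The indicator $M_j$ equals $1$ if $X_j$ is missing, and $\bm Z$ denotes the record after imputation. Let
\[
\bm U_j=(Z_1,\dots,Z_{j-1},X_j,\dots,X_d),\qquad\text{so that }\bm U_1=\bm X\text{ and }\bm U_{d+1}=\bm Z.
\]
A pipeline is \emph{sequential} if the following holds for each $j$, conditionally on $(\bm X,Y)$ and on all earlier steps.
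\begin{itemize}
\item $M_j=1$ with probability $\eta_j(\bm U_j)<1$, where $\eta_j(\bm x)$ depends only on $x_1,\dots,x_j$.
\item If $M_j=0$, then $Z_j=X_j$. Otherwise $Z_j$ is drawn from a distribution $\mu_j(\cdot\mid\bm Z_{<j})$.
\item Either $\mu_j$ is always a point mass, or $\eta_j$ does not depend on $x_j$.
\end{itemize}
The rules covered include mean, mode and hot-deck imputation, carrying the last observation forward, and deterministic or stochastic regression on earlier features. Features that are never missing can be listed first, and may then affect every rule and every indicator. With a deterministic rule, an entry may also mask itself, so the data need not be missing at random. By MCAR($\bm p$) we always mean the case $\eta_j\equiv p_j$, in which the indicators are independent.

Define
\[
o_j=\frac{\eta_j}{1-\eta_j},\qquad T_jh(\bm x)=\int h(\bm x_{<j},z,\bm x_{>j})\,\mu_j(dz\mid \bm x_{<j}),\qquad \Delta_j=I-T_j.
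\]
A \emph{model} is a vector space $V$ of functions that contains the constants, with $T_j(h^2)$ finite and $h(\bm U_1),\dots,h(\bm U_{d+1})$ square integrable for all $h\in V$. It is \emph{compatible} with the pipeline if
\begin{equation}\label{eq:compatible}
o_j\,\Delta_jh\in V\qquad\text{for all }h\in V,\ j\in[d].
\end{equation}
Under MCAR it suffices that $T_jV\subseteq V$. For a constant rule, this says that freezing one input of a function in $V$ gives a function in $V$. Linear models, polynomials of degree at most $k$, additive models, and sums of trees of depth at most $k$ all have this property. We do not assume that $V$ contains the regression function.

The best risk attainable after imputation is
\[
\Rimp=\inf_{h\in V}\E\big(Y-h(\bm Z)\big)^2.
\]
Let $V_S$ be the set of functions in $V$ that use only the features in $S$. The \emph{pattern-by-pattern} risk at missing rates $\bm q\in[0,1]^d$ is
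\[
\Rpat(\bm q)=\sum_{S\subseteq[d]}\ \prod_{j\in S}(1-q_j)\prod_{j\notin S}q_j\ \inf_{F\in V_S}\E\big(Y-F(\bm X)\big)^2,
\]
and we set $\Rfull=\Rpat(\bm 0)$. When $V$ is unrestricted, $\Rpat(\bm q)$ is the Bayes risk under MCAR($\bm q$). The same is true when $\bm X$ is Gaussian, $V$ consists of the polynomials of degree at most $k$, and $\E[Y\mid\bm X]\in V$.

\subsection{The equivalent missing rate}

For each feature, consider the quadratic form
\[
Q_j(h)=\E\Big[\Big(o_j(\Delta_jh)^2+o_j(1+o_j)\,T_j\big[(\Delta_jh)^2\big]\Big)(\bm U_j)\Big].
\]
The second term accounts for the randomness of the rule and vanishes for deterministic rules. Let $\theta_j\in[0,\infty]$ be the least constant such that $Q_j(h)\le\theta_j\,\E h(\bm U_j)^2$ on $V$. The \emph{equivalent missing rate} of feature $j$ is $\alpha_j=\theta_j/(1+\theta_j)$, with $\alpha_j=1$ if no finite constant exists.

\begin{theorem}\label{thm:main}
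Consider a sequential pipeline and a compatible model.
\begin{itemize}
\item[(a)] For every target and all rates $q_j\ge\alpha_j$,
\[
\Rimp\le\Rpat(\bm q).
\]
\item[(b)] Suppose that only feature $j$ can be missing, that $V$ has finite dimension, and that $0<\theta_j<\infty$. Then there is a target $Y=f(\bm X)$ with $f\in V$ for which $\Rimp=\alpha_j$, while the pattern-by-pattern risk equals $q$ when feature $j$ alone is missing at rate $q$. Hence $\alpha_j$ cannot be lowered.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The benchmark keeps one model for records with feature $j$ and another for records without it. Switching at random between the two adds variance around their weighted average. We construct a single model on imputed data that has the same average. The definition of $\alpha_j$ ensures that its variance is no larger. Each such step halves the number of models without increasing the risk, and after $d$ steps one model remains.

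For a rule that imputes constants $a_1,\dots,a_d$, the rate can be bounded using the complete-data distribution alone. Define the \emph{leverage} of $a_j$ as the least $\Lambda_j\in[1,\infty]$ such that
\[
\E\,h(\bm X_{<j},a_j,\bm X_{>j})^2\le\Lambda_j\,\E\,h(\bm X)^2\qquad\text{for all }h\in V.
\]
When $d=1$, this is the population version of the usual leverage of the design point $a_1$.

\begin{corollary}\label{cor:leverage}
Under MCAR($\bm p$), constant imputation followed by a model with $T_jV\subseteq V$ for all $j$ satisfies
\[
\Rpat(\bm p)\le\Rimp\le\Rpat(\bm q),\qquad\text{where}\quad\frac{q_j}{1-q_j}=\Lambda_j\,\frac{p_j}{1-p_j}.
\]
\end{corollary}

When interactions are limited, we can also compare the two approaches at the same missing rate. Say that $V$ has \emph{order} $k$ if each of its elements is a sum of functions of at most $k$ features. Assuming $\Rfull<\Var Y$, the fractions of explainable variance that they lose are
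\[
\limp=\frac{\Rimp-\Rfull}{\Var Y-\Rfull},\qquad \lpat=\frac{\Rpat(\bm p)-\Rfull}{\Var Y-\Rfull}.
\]

\begin{theorem}\label{thm:same}
In the setting of Corollary~\ref{cor:leverage}, let $V$ have order $k$ and let $L=\max_j\Lambda_j^k$ be finite. Then
\[
\limp\le\frac{L\,\lpat}{1+(L-1)\lpat},\qquad\text{and in particular}\qquad \limp-\lpat\le\frac{\sqrt L-1}{\sqrt L+1}.
\]
For every $L>1$, both bounds are attained by mean imputation in a linear model.
\end{theorem}

\subsection{Discussion}

The leverage involves one imputed entry at a time, although a typical record in high dimension contains many. Linear models show why this matters. If all pairwise correlations equal $1/2$, the correlation matrix has condition number $d+1$, but the leverage of each mean is below $2$ for every $d$ (Section~\ref{ssec:mean}).

These results also qualify the advice to make imputed values conspicuous. With one incomplete feature and finite leverage, the worst-case cost \emph{increases} with the leverage, so the least conspicuous constant is the safest. That constant is the mean for a linear model. For a categorical feature independent of the others and an unrestricted model, it is the mode. The two traditional rules thus minimize the same quantity. A value that can be recognized with certainty has infinite leverage, and there the consistency results apply instead.

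The closest quantitative work concerns linear predictors. \citet{ayme2023} relate zero imputation under MCAR to ridge regression, as \citet{wager2013} did for dropout, and bound its loss relative to complete data. \citet{ayme2024} study the same rule in random feature models. Their bounds are small when the features are highly redundant. Ours compare imputation with the pattern-specific models for any feature law, allow nonlinear models, and are strongest when redundancy is moderate.

Several ingredients have precedents. Replacing one coordinate at a time is the standard way to tensorize the ``less noisy'' order between channels \citep{polyanskiy2017}, and the case of an unrestricted $V$ is close in spirit to that argument. Here the replacement must remain inside a prescribed model. We achieve this with an inverse-probability correction of the kind used by \citet{loh2012}. The proof of Theorem~\ref{thm:same} resembles the comparison of anchored and ANOVA norms in numerical integration \citep{hefter2015}. In the linear case, averages of random projections are known to equal ridge operators under determinantal sampling \citep{mutny2020}, and to approach them for certain large sketches \citep{lejeune2024}.

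\section{The Price of Common Rules}\label{sec:simple}

\subsection{Categorical variables: the posterior probability is a missing rate}

Suppose that every feature takes finitely many values and that we impute an existing level $a_j$, such as the mode. Let $\delta_j$ be the smallest value of $\Prob(X_j=a_j\mid\bm X_{-j})$ on the support of $\bm X_{-j}$, and assume that $\delta_j>0$. The other levels are unconstrained.

\begin{corollary}\label{cor:mode}
Let $V$ be the span of all functions of at most $k$ features. Suppose that, given $(\bm X,Y)$, entries are missing independently with probabilities $\eta_j(X_j)\le p_j<1$. Then $\Rimp\le\Rpat(\bm q)$ with
\begin{equation}\label{eq:mode}
q_j=\frac{p_j}{p_j+(1-p_j)\delta_j}.
\end{equation}
For $k=d$, the bound holds for every sequential mechanism with $\eta_j\le p_j$, and $\Rpat(\bm q)$ is the Bayes risk under MCAR($\bm q$).
\end{corollary}

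With one feature missing completely at random, \eqref{eq:mode} is the maximum of the function $\alpha(\bm x)$ in \citet[theorem 2.1]{bertsimas2024}. Their criterion for consistency therefore also measures the inconsistency, and it continues to do so when all features are incomplete. For instance, take $p_j=10\%$ and $\delta_j=0.8$. An unrestricted learner then does no worse after mode imputation than it would with a separate ``missing'' category and $12.2\%$ of entries missing.

For independent features under MCAR and $k=d$, the loss is easy to bound. If $\E[Y\mid\bm X]=\sum_Af_A$ is the Hoeffding decomposition, the Bayes predictor at rates $\bm q$ explains the variance $\sum_{A\ne\emptyset}\|f_A\|^2\prod_{j\in A}(1-q_j)$. Bernoulli's inequality gives $1-q_j\ge(1-p_j)^{1/\delta}$, where $\delta=\min_j\delta_j$. Compared with a separate category, mode imputation therefore loses at most a fraction $\max_{0\le t\le1}(t-t^{1/\delta})$ of $\Var\E[Y\mid\bm X]$. For $\delta=0.9$ this is below $0.04$, in every dimension and at all missing rates.

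\subsection{Continuous variables: the mean costs a variance inflation factor}\label{ssec:mean}

Suppose now that $\bm X$ has variances $\sigma_j^2$ and an invertible correlation matrix $\bm C$. The variance inflation factor of feature $j$ is
\[
v_j=(\bm C^{-1})_{jj}=\frac1{1-r_j^2},
\]
where $r_j^2$ is the $R^2$ of the linear regression of $X_j$ on the other features.

\begin{corollary}\label{cor:mean}
For the model of affine functions, $\Lambda_j=v_j\big(1+(a_j-\E X_j)^2/\sigma_j^2\big)$. Hence, under MCAR($\bm p$), mean imputation followed by one linear regression satisfies
\[
\Rimp\le\Rpat(\bm q),\qquad \frac{q_j}{1-q_j}=v_j\,\frac{p_j}{1-p_j}.
\]
For every fixed law of $(\bm X,Y)$, the two sides differ by $O(\max_jp_j^2)$ as $\bm p\to\bm 0$.
\end{corollary}

Theorem~\ref{thm:same} applies with $L=\max_jv_j$. For example, suppose that every $r_j^2$ is at most $0.2$. Then the $2^d$ separate regressions improve on mean imputation by less than $0.06$ in $R^2$, whatever the target and the MCAR rates. The same limit applies to any imputer that is affine in the observed values of each pattern, when it is followed by a linear model.

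The leverage also shows how the price of the mean depends on the downstream model.

\begin{proposition}\label{prop:nonlinear}
\begin{itemize}
\item[(a)] Let $\bm X$ have continuous marginals and a Gaussian copula with invertible correlation matrix $\bm C_0$. Let $V$ consist of the square-integrable additive functions $c+\sum_j\phi_j(x_j)$ with $\E\phi_j(X_j)=\phi_j(a_j)=0$. Then $\Lambda_j=(\bm C_0^{-1})_{jj}$.
\item[(b)] Let $\bm X$ be a nondegenerate Gaussian vector, let $a_j=\E X_j$, and let $V$ consist of the polynomials of degree at most $k$. Then
\[
v_j^k\le\Lambda_j\le\sqrt{k+1}\,\big(v_je^{v_j-1}\big)^k.
\]
\end{itemize}
\end{proposition}

The condition $\phi_j(a_j)=0$ concerns a null set, so the benchmark in (a) ranges over all additive models. In this setting, nonlinearity in individual features does not raise the multiplier. In (b), the multiplier does not involve $d$, but it grows exponentially with the degree as soon as feature $j$ is correlated with the others.

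\subsection{Stochastic imputation: a threshold at a variance inflation factor of two}

We finally compare the mean with an idealized version of \texttt{mice} under its normal linear model. \emph{Ideal stochastic regression imputation} replaces the missing block by its population linear regression on all observed features. It then adds independent centered Gaussian noise with the population residual covariance. No estimation error is involved. Let $\Rdraw$ be the risk of the best affine function of one such completed record, and let $\Rimp$ be the corresponding risk after mean imputation. Neither model receives the missingness indicators.

\begin{theorem}\label{thm:draw}
Assume MCAR($\bm p$). Let $v=\max_jv_j$, let $\lambda$ be the largest eigenvalue of $\bm C$, and let $\bm\beta$ be the coefficients of the linear regression of $Y$ on $\bm X$.
\begin{itemize}
\item[(a)] If $p_j/(1-p_j)\ge\lambda v(v-2)$ for all $j$, then $\Rimp\le\Rdraw$ for every target.
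\item[(b)] If $p_j=p$ for all $j$, then, as $p\to0$,
\[
\Rimp-\Rdraw=p\sum_j\beta_j^2\sigma_j^2\Big(1-\frac2{v_j}\Big)+O(p^2).
\]
\item[(c)] If $\bm X$ is Gaussian and $\E[Y\mid\bm X]$ is affine, no measurable function of the stochastically completed record has risk below $\Rdraw$.
\end{itemize}
In particular, $\Rimp\le\Rdraw$ for all targets and all missing rates if and only if $v\le2$.
\end{theorem}

The proof is in Appendix~\ref{app:draw}. It is classical that a correct draw has twice the mean squared error of a regression prediction. This explains part (b), where records with a single missing entry dominate. Part (a) shows that the same constant remains sufficient however many entries are missing together. Unless the other features explain more than half of the variance of some feature, ideal draws cannot beat the mean.

The theorem offers a reading of the experiments of \citet{bertsimas2024}. Their synthetic design is a small perturbation of a rank-$5$ covariance in dimension $10$, so its variance inflation factors are large. For such a design, (b) and (a) predict that draws win at low missing rates and no longer win at high ones. This is the behavior they report under MCAR and attribute to overfitting of the imputation model. Theorem~\ref{thm:draw} shows that a break-even rate exists even with infinite data, which agrees with the absence of a clear sample-size effect in their results. We have not rerun their experiments.

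\section{Discussion}\label{sec:discussion}

\paragraph{Finite samples.} Only one model has to be learned. Suppose that $|Y|\le b$ and that least squares is run on $n$ independent observations over a space of dimension $D$, with predictions truncated to $[-b,b]$. For any design distribution, the expected risk exceeds the best risk in the space by at most $cb^2D/n$, where $c$ is an absolute constant \citep{mourtada2021}. For a fixed sequential pipeline and a compatible model, Theorem~\ref{thm:main} then gives
\[
\E\big(Y-\hat h_n(\bm Z)\big)^2\le\Rpat(\bm\alpha)+c\,b^2\,\frac{\dim V}{n}.
\]
The number of patterns does not appear. Once $V$ is chosen, the learner uses neither the mechanism nor the leverages.

\paragraph{Correlated missingness.} Suppose that features are lost in possibly overlapping groups $B$, with the groups dropping out independently of one another and of the data. For constant rules, the induction of Appendix~\ref{app:main} can be run over the groups, with $T_B=\prod_{j\in B}T_j$ in place of $T_j$. Corollary~\ref{cor:leverage} then holds with the odds of each group multiplied by the squared norm of $T_B$ on $V$. Nested groups give monotone dropout.

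\paragraph{Rules that are not sequential.} For rules that consult the whole record, one-feature calculations can be entirely misleading.

\begin{example}
Let $d$ be even, let the $X_j$ be independent fair signs, and let $Y=d^{-1/2}\sum_jX_j$. Choose uniformly among the completions whose entries sum to zero, and impute $+1$ if there are none. If only one feature can be missing, at rate $p$, this rule is deterministic and its equivalent rate for the unrestricted model is $2p/(1+p)$. Now let all features be missing at a fixed rate $p\in(0,1)$, and let $d\to\infty$. The event $G=\{\sum_jZ_j=0\}$ has probability tending to one, and $\E[Y\mid\bm Z]$ is constant on $G$ by exchangeability. Since $\E Y=0$ and $\E Y^4\le3$, we get $\Var\E[Y\mid\bm Z]\to0$. Every predictor thus has risk at least $1-o(1)$, whereas the Bayes risk at rate $q$ equals $q$.
\end{example}

\paragraph{Limitations.} Our results concern squared loss. They exclude deterministic censoring, for which the odds are infinite, and mechanisms that depend on $Y$ given $\bm X$. Outside MCAR, condition~\eqref{eq:compatible} is restrictive and generally fails for linear models. The leverage is a worst case over the model, so it can be pessimistic for a given target, especially under near collinearity. Finally, Theorem~\ref{thm:draw} treats a single ideal draw. It does not cover predictive mean matching or averages over several imputations.

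\begin{thebibliography}{99}

\bibitem[Ayme et al.(2022)]{ayme2022}
A.~Ayme, C.~Boyer, A.~Dieuleveut, and E.~Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.

\bibitem[Ayme et al.(2023)]{ayme2023}
A.~Ayme, C.~Boyer, A.~Dieuleveut, and E.~Scornet. Naive imputation implicitly regularizes high-dimensional linear models. In \emph{ICML}, 2023.

\bibitem[Ayme et al.(2024)]{ayme2024}
A.~Ayme, C.~Boyer, A.~Dieuleveut, and E.~Scornet. Random features models: a way to study the success of naive imputation. In \emph{ICML}, 2024.

\bibitem[Bertsimas et al.(2024)]{bertsimas2024}
D.~Bertsimas, A.~Delarue, and J.~Pauphilet. Simple imputation rules for prediction with missing data: Contrasting theoretical guarantees with empirical performance. arXiv:2104.03158, 2021, revised 2024.

\bibitem[Fletcher Mercaldo and Blume(2020)]{mercaldo2020}
S.~Fletcher Mercaldo and J.~D. Blume. Missing data and prediction: the pattern submodel. \emph{Biostatistics}, 21, 2020.

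\bibitem[Hefter and Ritter(2015)]{hefter2015}
M.~Hefter and K.~Ritter. On embeddings of weighted tensor product Hilbert spaces. \emph{Journal of Complexity}, 31, 2015.

\bibitem[Josse et al.(2024)]{josse2024}
J.~Josse, J.~M. Chen, N.~Prost, G.~Varoquaux, and E.~Scornet. On the consistency of supervised learning with missing values. \emph{Statistical Papers}, 65, 2024.

\bibitem[LeJeune et al.(2024)]{lejeune2024}
D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM Journal on Mathematics of Data Science}, 6, 2024.

\bibitem[Le Morvan et al.(2020)]{lemorvan2020}
M.~Le Morvan, N.~Prost, J.~Josse, E.~Scornet, and G.~Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. In \emph{AISTATS}, 2020.

\bibitem[Le Morvan et al.(2021)]{lemorvan2021}
M.~Le Morvan, J.~Josse, E.~Scornet, and G.~Varoquaux. What's a good imputation to predict with missing values? In \emph{NeurIPS}, 2021.

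\bibitem[Le Morvan and Varoquaux(2025)]{lemorvan2025}
M.~Le Morvan and G.~Varoquaux. Imputation for prediction: beware of diminishing returns. In \emph{ICLR}, 2025.

\bibitem[Loh and Wainwright(2012)]{loh2012}
P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Annals of Statistics}, 40, 2012.

\bibitem[Mourtada et al.(2021)]{mourtada2021}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Mathematical Statistics and Learning}, 4, 2021.

\bibitem[Mutn\'y et al.(2020)]{mutny2020}
M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{AISTATS}, 2020.

\bibitem[Polyanskiy and Wu(2017)]{polyanskiy2017}
Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

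\bibitem[Rubin(1976)]{rubin1976}
D.~B. Rubin. Inference and missing data. \emph{Biometrika}, 63, 1976.

\bibitem[Szyld(2006)]{szyld2006}
D.~B. Szyld. The many proofs of an identity on the norm of oblique projections. \emph{Numerical Algorithms}, 42, 2006.

\bibitem[van Buuren and Groothuis-Oudshoorn(2011)]{buuren2011}
S.~van Buuren and K.~Groothuis-Oudshoorn. mice: Multivariate imputation by chained equations in R. \emph{Journal of Statistical Software}, 45, 2011.

\bibitem[Wager et al.(2013)]{wager2013}
S.~Wager, S.~Wang, and P.~Liang. Dropout training as adaptive regularization. In \emph{NeurIPS}, 2013.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{One step.} Fix $j$ and $g\in V$, and let $h=g+o_j\Delta_jg$, which belongs to $V$ by \eqref{eq:compatible}. We claim that
\begin{equation}\label{eq:step}
\E\big(Y-h(\bm U_{j+1})\big)^2=\E\big(Y-g(\bm U_j)\big)^2+Q_j(g).
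\end{equation}
The function $T_jg$ does not use coordinate $j$, so $T_j\Delta_jg=0$. Write $h=T_jg+(1+o_j)\Delta_jg$. Condition on $(\bm X,Y)$ and on the steps before $j$, and evaluate $\eta_j$ and $o_j$ at $\bm U_j$. Then
\[
h(\bm U_{j+1})-T_jg(\bm U_j)=
\begin{cases}
(1+o_j)\,\Delta_jg(\bm U_j)&\text{with probability }1-\eta_j,\\
(1+o_j)\,\Delta_jg(\bm U')&\text{with probability }\eta_j,
\end{cases}
\]
where $\bm U'$ is $\bm U_j$ with coordinate $j$ drawn from $\mu_j$. The second line holds because either $o_j(\bm U')=o_j(\bm U_j)$, or the rule is deterministic and $\Delta_jg(\bm U')=0$.

We have $(1-\eta_j)(1+o_j)=1$ and $\eta_j(1+o_j)=o_j$. The displayed variable therefore has conditional mean $\Delta_jg(\bm U_j)$ and conditional second moment
\[
\Big((1+o_j)(\Delta_jg)^2+o_j(1+o_j)T_j\big[(\Delta_jg)^2\big]\Big)(\bm U_j).
\]
Thus $h(\bm U_{j+1})$ has conditional mean $g(\bm U_j)$ and expected conditional variance $Q_j(g)$. This proves \eqref{eq:step}.

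\paragraph{Part (a).} For $j\in[d+1]$ and $S\subseteq\{j,\dots,d\}$, define
\[
\rho_j(S)=\inf_{F\in V_{[j-1]\cup S}}\E\big(Y-F(\bm U_j)\big)^2.
\]
We show that, for $j\le d$ and $S\subseteq\{j+1,\dots,d\}$,
\begin{equation}\label{eq:merge}
\rho_{j+1}(S)\le(1-q_j)\,\rho_j(S\cup\{j\})+q_j\,\rho_j(S).
\end{equation}
Take $F^1\in V_{[j]\cup S}$ and $F^0\in V_{[j-1]\cup S}$. Put $W=F^1-F^0$ and $g=F^0+(1-q_j)W$. With all functions evaluated at $\bm U_j$,
\[
(1-q_j)\E(Y-F^1)^2+q_j\E(Y-F^0)^2=\E(Y-g)^2+q_j(1-q_j)\E W^2.
\]
Since $\Delta_jF^0=0$, we have $\Delta_jg=(1-q_j)\Delta_jW$. If $q_j=1$, then $Q_j(g)=0$. Otherwise $\theta_j\le q_j/(1-q_j)$. In both cases,
\[
Q_j(g)=(1-q_j)^2Q_j(W)\le q_j(1-q_j)\E W^2.
\]
Neither $o_j$ nor $\mu_j$ involves a feature after $j$, so $h=g+o_j\Delta_jg$ belongs to $V_{[j]\cup S}$. Applying \eqref{eq:step} and taking infima over $F^0$ and $F^1$ gives \eqref{eq:merge}.

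Start from $\Rimp=\rho_{d+1}(\emptyset)$ and apply \eqref{eq:merge} for $j=d,d-1,\dots,1$. This yields
\[
\Rimp\le\sum_{S\subseteq[d]}\ \prod_{j\in S}(1-q_j)\prod_{j\notin S}q_j\ \rho_1(S)=\Rpat(\bm q).
\]

\paragraph{Part (b).} Here $\bm U_j=\bm X$ and $\bm U_{j+1}=\bm Z$. The linear map $g\mapsto h=g+o_j\Delta_jg$ is injective, because $T_jh=T_jg$ and $\Delta_jh=(1+o_j)\Delta_jg$. It is therefore a bijection of the finite-dimensional space $V$. For $Y=f(\bm X)$ with $f\in V$, identity \eqref{eq:step} gives
\[
\Rimp=\min_{g\in V}\ \|f-g\|^2+Q_j(g).
\]
Since $\theta_j<\infty$, the form $Q_j$ is well defined on $V$ modulo functions of norm zero. Its largest eigenvalue there is $\theta_j$. Let $f$ be a corresponding unit eigenvector. The minimum is attained at $g=f/(1+\theta_j)$ and equals $\alpha_j$.

Since $\theta_j>0$, the function $f$ is orthogonal to the kernel of $Q_j$, which contains $V_{[d]\setminus\{j\}}$. The benchmark thus has risk $1$ when feature $j$ is missing and risk $0$ otherwise. \qed

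\section{Proofs of Corollary~\ref{cor:leverage} and Theorem~\ref{thm:same}}

We use a classical identity for oblique projections \citep[see][]{szyld2006} and include its short proof.

\begin{lemma}\label{lem:oblique}
Let $T$ be an idempotent linear map on a space with a Hilbert seminorm, and let $\Lambda\ge1$. If $\|Th\|^2\le\Lambda\|h\|^2$ for all $h$, the same bound holds for $I-T$. Consequently, $T$ and $I-T$ have equal operator norms unless one of these norms is zero.
\end{lemma}

\begin{proof}
Let $u=Th$ and $w=h-u$. The bound is clear if $\|u\|=0$ or $\|w\|=0$. Otherwise, let $\gamma$ be the angle between $u$ and $w$. Since $T(u+tw)=u$, we have $\|u\|^2\le\Lambda\min_t\|u+tw\|^2=\Lambda\|u\|^2\sin^2\gamma$. Hence $\|h\|^2\ge\|w\|^2\sin^2\gamma\ge\|w\|^2/\Lambda$. The last statement follows by symmetry, because the norm of an idempotent is either zero or at least one.
\end{proof}

For constant rules, the $T_j$ are commuting idempotents. We write $T_A=\prod_{j\in A}T_j$ and $\Delta_A=\prod_{j\in A}\Delta_j$.

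\begin{proof}[Proof of Corollary~\ref{cor:leverage}]
When $S$ is the observed set, $h(\bm Z)=T_{[d]\setminus S}h(\bm X)$ and $T_{[d]\setminus S}h\in V_S$. This gives the lower bound. For the upper bound, let $B$ be the random set of missing features before $j$. It is independent of $\bm X$, so Lemma~\ref{lem:oblique} gives
\[
\E\,\Delta_jh(\bm U_j)^2=\E\|\Delta_jT_Bh\|^2\le\Lambda_j\,\E\|T_Bh\|^2=\Lambda_j\,\E h(\bm U_j)^2.
\]
Thus $\theta_j\le o_j\Lambda_j$, with the convention $0\cdot\infty=0$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

If only feature $j$ can be missing and $\Delta_j$ has nonzero norm, Lemma~\ref{lem:oblique} gives $\theta_j=o_j\Lambda_j$. For a finite-dimensional model, a finite multiplier is then optimal by Theorem~\ref{thm:main}(b).

Now assume the hypotheses of Theorem~\ref{thm:same}. Let $H$ be the closure of $V$ in $L^2(\Prob_{\bm X})$. The $T_j$ extend to bounded commuting idempotents on $H$, and passing to $H$ changes none of the risks. Let $P_S$ be the orthogonal projection onto the closure of $V_S$. Let $K=\E P_S$, where $S$ is the observed set under MCAR($\bm p$). Then $K$ is self-adjoint and $0\preceq K\preceq I$. Put $o^A=\prod_{j\in A}o_j$.

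\begin{lemma}\label{lem:fourier}
The map $g\mapsto h=\prod_j(I+o_j\Delta_j)g$ is a bijection of $H$, and
\begin{equation}\label{eq:exact}
\E[h(\bm Z)\mid\bm X,Y]=g(\bm X),\qquad \E h(\bm Z)^2=\sum_Ao^A\|\Delta_Ag\|^2.
\end{equation}
If $g=Ku$ with $u\in H$, then
\begin{equation}\label{eq:second}
\E h(\bm Z)^2\le L\langle u,Ku\rangle-(L-1)\|Ku\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We may omit the indices with $p_j=0$ from all products and from the sets $A$. The inverse map is $\prod_j(I-p_j\Delta_j)$.

Let $\xi_j=o_j$ if $M_j=0$ and $\xi_j=-1$ otherwise. These variables are independent and centered, with variances $o_j$. The products $\xi_A=\prod_{j\in A}\xi_j$ form an orthogonal basis of the functions of $\bm M$, with $\E\xi_A^2=o^A$. Since $(I-M_j\Delta_j)(I+o_j\Delta_j)=I+\xi_j\Delta_j$,
\[
h(\bm Z)=\Big[\prod_j(I-M_j\Delta_j)h\Big](\bm X)=\sum_A\xi_A\,\Delta_Ag(\bm X).
\]
This proves \eqref{eq:exact}.

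Next expand $P_Su=\sum_A\xi_Ac_A$, where $c_A=\E[\xi_AP_Su]/o^A\in H$ and $c_\emptyset=g$. We have $\Delta_AP_Su=0$ unless $A\subseteq S$, and in that case $\xi_A=o^A$. Therefore
\[
\Delta_Ac_A=\E[\Delta_AP_Su]=\Delta_Ag.
\]
The operator $\Delta_A$ vanishes on $H$ if $|A|>k$. Otherwise its squared norm is at most $L$, by Lemma~\ref{lem:oblique}. Hence
\[
\E h(\bm Z)^2\le\|g\|^2+L\sum_{A\ne\emptyset}o^A\|c_A\|^2=\|g\|^2+L\big(\E\|P_Su\|^2-\|g\|^2\big).
\]
Since $\E\|P_Su\|^2=\langle u,Ku\rangle$, this is \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Center $Y$, let $f$ be its projection onto $H$, and rescale so that $\|f\|^2=\Var Y-\Rfull=1$. Put $s=\langle f,Kf\rangle=1-\lpat$. The case $s=0$ is trivial, so assume $s>0$.

Apply Lemma~\ref{lem:fourier} with $u=f$. Then $\E[Yh(\bm Z)]=s$. Since $\|Kf\|\ge s$, we also have $\E h(\bm Z)^2\le Ls-(L-1)s^2$. Using the best multiple of $h$ gives
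\[
1-\limp\ge\frac{s^2}{\E h(\bm Z)^2}\ge\frac{s}{L-(L-1)s},
\]
which is the first bound. The function $L\ell/(1+(L-1)\ell)-\ell$ is largest at $\ell=1/(1+\sqrt L)$, and this gives the second.

For equality, take two features with squared correlation $1-1/L$. Both means have leverage $L$ in the linear model, by the computation in Appendix~\ref{app:leverage}. Let one feature be missing at rate $1/(1+\sqrt L)$, and use the target of Theorem~\ref{thm:main}(b). Then $\lpat=1/(1+\sqrt L)$ and $\limp=\sqrt L/(1+\sqrt L)$.
\end{proof}

\section{Computation of the Leverages}\label{app:leverage}

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
Suppose that $h$ uses only the features in a set $A$ with $|A|\le k$. If $j\notin A$, then $\Delta_jh=0$. If $j\in A$, then $o_j(x_j)\Delta_jh$ still uses only features in $A$. So $V$ is compatible. For $k=d$, compatibility is automatic for every sequential mechanism.

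Given $\bm X$, the law of $\bm Z_{<j}$ depends only on $\bm X_{<j}$. By the tower rule, $\Prob(X_j=a_j\mid\bm Z_{<j},\bm X_{>j})\ge\delta_j$. It follows that
\[
\E h(\bm U_j)^2\ge\E\big[\bm 1\{X_j=a_j\}\,T_jh(\bm U_j)^2\big]\ge\delta_j\,\E\,T_jh(\bm U_j)^2.
\]
Lemma~\ref{lem:oblique}, applied under the law of $\bm U_j$, gives $\theta_j\le p_j/((1-p_j)\delta_j)$. Theorem~\ref{thm:main}(a) concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
If $h$ is affine with coefficient $b_j$ on $x_j$, then $\Delta_jh=b_j(x_j-a_j)$. The minimum of $\|h\|^2$ over the other coefficients is $b_j^2\sigma_j^2/v_j$. The squared norm of $\Delta_j$ is thus $v_j\E(X_j-a_j)^2/\sigma_j^2$, and it equals $\Lambda_j$ by Lemma~\ref{lem:oblique}.

Let $f$ be the linear regression of $Y$ on $\bm X$, with coefficients $\bm\beta$. For mean imputation, \eqref{eq:exact} gives
\begin{equation}\label{eq:first}
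\Rimp-\Rfull=\min_{g\in V}\Big\{\|f-g\|^2+\sum_jo_j\|\Delta_jg\|^2\Big\}=\sum_jp_j\beta_j^2\sigma_j^2+O\big(\max_jp_j^2\big).
\end{equation}
Patterns with one missing feature give $\Rpat(\bm q)-\Rfull=\sum_jq_j\beta_j^2\sigma_j^2/v_j+O(\max_jq_j^2)$. The two expansions agree because $q_j=v_jp_j+O(p_j^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
(a) Here $\Delta_jh=\phi_j$. Expand each $\phi_l(X_l)$ in normalized Hermite polynomials of its latent Gaussian variable, with coefficients $c_{m,l}$ for $m\ge1$. Then
\[
\|h\|^2=c^2+\sum_{m\ge1}\bm c_m^\top\bm C_0^{\circ m}\bm c_m,
\]
where $\circ$ denotes the entrywise power. Let $w=(\bm C_0^{-1})_{jj}$, so that $\bm C_0\succeq\bm e_j\bm e_j^\top/w$. The Schur product theorem gives $\bm C_0^{\circ m}\succeq\bm e_j\bm e_j^\top/w$ for every $m\ge1$. Hence $\|\phi_j\|^2\le w\|h\|^2$. Equality holds for $\bm c_1=\bm C_0^{-1}\bm e_j$ with all other coefficients zero. Lemma~\ref{lem:oblique} concludes.

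(b) Standardize $X_j$ and put $v=v_j$. Write $X_j=\sqrt{1-1/v}\,W+\varepsilon/\sqrt v$, where $W$ and $\varepsilon$ are standard Gaussian, $W$ is an affine function of $\bm X_{-j}$, and $\varepsilon$ is independent of $\bm X_{-j}$. If $v=1$, the lower bound is trivial and we take $W$ to be an auxiliary variable.

Setting $X_j=0$ replaces $(\varepsilon,W)$ by $(-\sqrt{v-1},1)\,W$, and the vector $(-\sqrt{v-1},1)$ has length $\sqrt v$. After a rotation of this plane, $T_j$ is therefore the map
\[
h(s,t,\bm y)\longmapsto h(\sqrt v\,s,0,\bm y)
\]
on polynomials of degree at most $k$ in independent standard Gaussian variables. Let $\mathrm{He}_n$ denote the monic Hermite polynomials. The image of $\mathrm{He}_k(s)$ has coefficient $v^{k/2}$ on $\mathrm{He}_k$, which proves the lower bound.

For the upper bound, factor the map into evaluation at $t=0$ and dilation in $s$. With $m=\lfloor k/2\rfloor$, the Cauchy--Schwarz inequality bounds the squared norm of the evaluation by
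\[
\sum_{n\le k}\frac{\mathrm{He}_n(0)^2}{n!}=\sum_{i\le m}\binom{2i}{i}4^{-i}=(2m+1)\binom{2m}{m}4^{-m}\le\sqrt{2m+1}\le\sqrt{k+1}.
\]
The dilation equals $\Gamma\exp\big((v-1)\partial_s^2/2\big)$, where $\Gamma\,\mathrm{He}_n=v^{n/2}\mathrm{He}_n$. This identity is checked on the generating function $e^{zs-z^2/2}$. On polynomials of degree at most $k$, the operators $\Gamma$ and $\partial_s$ have norms at most $v^{k/2}$ and $\sqrt k$. The dilation therefore has squared norm at most $v^ke^{(v-1)k}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:draw}}\label{app:draw}

Center $\bm X$ and $Y$, and let $f$ be the linear regression of $Y$ on $\bm X$. Both completed records are centered, so we may restrict attention to centered linear functions. This space is invariant under each $P_S$ and each $T_j$. Lemma~\ref{lem:fourier} applies with $L=v$.

Let $\hat{\bm X}$ be the stochastically completed record. Given $S$, a linear function $u$ satisfies $u(\hat{\bm X})=P_Su(\bm X)+\zeta$, where $\zeta$ is independent centered noise with variance $\|u-P_Su\|^2$. Consequently,
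\begin{equation}\label{eq:drawrisk}
\E\big(Y-u(\hat{\bm X})\big)^2=\E Y^2-2\langle f,Ku\rangle+\|u\|^2,\qquad \Rdraw=\E Y^2-\|Kf\|^2.
\end{equation}

\paragraph{Part (a).} We first show that every eigenvalue $t$ of $K$ on this space satisfies $(v-1)t\le1$. This is clear if $v\le2$ or $t=0$. Otherwise, let $u(\bm x)=\bm b^\top\bm x$ be a unit eigenvector. Since $1=\|u\|^2\le\lambda\sum_jb_j^2\sigma_j^2$, the assumption on the rates gives
\[
\sum_jo_j\|\Delta_ju\|^2=\sum_jo_jb_j^2\sigma_j^2\ge v(v-2).
\]
Applying \eqref{eq:exact} and \eqref{eq:second} to $g=Ku=tu$, we obtain
\[
t^2\big(1+v(v-2)\big)\le vt-(v-1)t^2.
\]
This simplifies to $(v-1)t\le1$.

Now let $u$ be any centered linear function, and let $h$ be the function that Lemma~\ref{lem:fourier} associates with $g=Ku$. Then $\E[Yh(\bm Z)]=\langle f,Ku\rangle$. By \eqref{eq:drawrisk} and \eqref{eq:second},
\[
\E\big(Y-u(\hat{\bm X})\big)^2-\E\big(Y-h(\bm Z)\big)^2=\|u\|^2-\E h(\bm Z)^2\ge\big\langle u,(I-K)\big(I-(v-1)K\big)u\big\rangle\ge0.
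\]
Hence $\Rimp\le\Rdraw$.

\paragraph{Part (b).} We have $K=I-p\sum_j(I-P_{[d]\setminus\{j\}})+O(p^2)$. By \eqref{eq:drawrisk},
\[
\Rdraw-\Rfull=\|f\|^2-\|Kf\|^2=2p\sum_j\beta_j^2\sigma_j^2/v_j+O(p^2).
\]
Subtracting this from \eqref{eq:first} gives the claim.

\paragraph{Part (c).} For Gaussian features, $\hat{\bm X}$ has the law of $\bm X$ given any $S$, so it is independent of $S$. Moreover, $\E[Y\mid\hat{\bm X},S]=P_Sf(\hat{\bm X})$, because the added noise is independent of the data and Gaussian conditional means are linear. Averaging over $S$ gives $\E[Y\mid\hat{\bm X}]=Kf(\hat{\bm X})$, which is linear.

Finally, if $v\le2$, the condition in (a) holds at all rates. If some $v_j>2$, then (b) with $Y=X_j$ gives $\Rimp>\Rdraw$ for all small $p>0$. \qed

\end{document}
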